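# Worst-Case Bounds and a Sharp Threshold for Feeding Palletizers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FIFO Stack-Up problem, labeled bins wait on $k$ buffer conveyors and have to be moved onto pallets using few stack-up places. We ask how many places the buffer conveyors can save. A sequence of $n$ bins, known in advance, is distributed without overtaking onto $k$ conveyors of unlimited length. Let $P(n,k)$ be the number of places needed for the worst sequence under its best distribution.

We show that $P(n,k)=(1+o(1))\,n/(e\,k\ln k)$ if $k\to\infty$ and $k=o(\sqrt n)$. For fixed $\varepsilon>0$ and large $n$, the order of magnitude is $n/(k\ln k)$ throughout the range $2\le k\le(2-\varepsilon)\sqrt n$, whereas $P(n,k)=1$ for $k\ge(2+\varepsilon)\sqrt n$. Thus at $k=2\sqrt n$ the number of places falls from order $\sqrt n/\ln n$ to one.

For $m$ pallets of at most $r$ bins each, with $r$ fixed, the worst case is $\Theta(m/k^{r/(r-1)})$ as long as $k$ is at most a small constant times $m^{(r-1)/(2r-1)}$. Already for six bins per pallet, it falls from a power of $m$ to one within a constant factor of $k$. All upper bounds are attained by polynomial time algorithms, two of which are randomized.

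## 1 Introduction

This paper deals with the design of *multi-line palletizing systems*. In such a system the bins of many customer orders arrive on one main conveyor and are pushed onto $k$ buffer conveyors. A crane repeatedly takes the front bin of some buffer conveyor and puts it onto the pallet of its order. From its first bin until its last bin, a pallet occupies one of $p$ *stack-up places*. Conveyors and places both cost floor space, so one would like to know at what rate one can be exchanged for the other.

Gurski, Rethmann, and Wanke [9, 10] studied the case where the buffer conveyors are already filled. Deciding whether $p$ places suffice is their FIFO Stack-Up problem. It is NP-complete, it is equivalent to computing directed pathwidth, and it is solvable in polynomial time for fixed $k$ or fixed $p$, see also [8].

Concerning the way the conveyors are filled, they remark in [10] that only $k<m$ is of interest, where $m$ is the number of pallets, since otherwise every pallet can get a conveyor of its own. They also propose the computation of an optimal distribution as future work. We consider the extremal question behind their remark, which seems not to have been asked.

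> How many stack-up places can $k$ buffer conveyors guarantee, whatever the order of arrival? From which $k$ on is one place enough?

If every pallet stays on one conveyor, the answer for $n$ bins is about $n/(2k)$, so a single place requires about $n/2$ conveyors. We show that splitting pallets gains a factor of order $\ln k$ for a long range of $k$. Then, at $k=2\sqrt n$, all places but one become superfluous.

Related results are known for sorting. A prescribed order can be produced with $k$ parallel queues if and only if the input has no decreasing subsequence of length $k+1$ [7, 15]. In the train marshalling problem of Dahlhaus, Horák, Miller, and Ryan [4], cars only have to be grouped by destination, as in our case $p=1$. There the tracks must be emptied one after the other, and about $n/4$ tracks are needed in the worst case. Our constant $2$ comes from Ulam's problem on random permutations [13, 16]. Here it governs the worst case over all sequences with repeated symbols.

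The paper is structured as follows. Section 2 fixes the model. In Section 3 we describe distributions and their processings by families of intervals, called *timetables*.

In Section 4 we give three algorithms. A random order of the pallets needs one place and $(2+o(1))\sqrt n$ conveyors (Theorem 4.2). A random covering needs at most $\lceil(1+o(1))\,n/(ek\ln k)\rceil$ places as $k\to\infty$ (Theorem 4.5). A search tree needs at most $\lceil 16rm/k^{r/(r-1)}\rceil$ places if pallets have at most $r$ bins (Theorem 4.6).

In Section 5 we prove lower bounds. The second algorithm is asymptotically optimal in the worst case if $k\to\infty$ and $k=o(\sqrt n)$ (Theorem 5.2). The third is optimal up to a factor $\mathcal O(r)$ if $6400\,k^{(2r-1)/(r-1)}<m$ (Theorem 5.3). With $(2-\varepsilon)\sqrt n$ conveyors, $\Omega(\sqrt n/\ln n)$ places can still be necessary (Theorem 5.4). Finally, a drop by a polynomial factor also occurs with six bins per pallet, but not with two (Theorems 5.8 and 5.9).

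## 2 Problem Statement

We follow the notation of [10]. Every bin $b$ has a pallet symbol $\mathit{plt}(b)$, and $[t_1,\dots,t_n]$ denotes a sequence of bins with these symbols. We write $[n]=\{1,\dots,n\}$. As in [10], every pallet has at least two bins, so $m\le n/2$.

A *processing* of a list $Q=(q_1,\dots,q_k)$ of sequences removes all bins, one per step, always from the front of a sequence. A pallet is *open* if some but not all of its bins have been removed. The processing uses at most $p$ places if after every step at most $p$ pallets are open.

An *arrival sequence* $q=(b_1,\dots,b_n)$ lists the bins on the main conveyor. A *$k$-distribution* of $q$ is a partition of $q$ into $k$ possibly empty subsequences. So bins do not overtake each other on their way to a buffer conveyor, and the conveyors have unlimited length. The instance generator of [10] fills the conveyors in the same way.

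**Name** Stack-Up with Distribution

**Instance** An arrival sequence $q$ and positive integers $k$ and $p$.

**Question** Does some $k$-distribution of $q$ have a processing with at most $p$ places?

Let $p(q,k)$ be the least $p$ with a positive answer. We study two worst-case values, both nonincreasing in $k$.

- $P(n,k)$ is the maximum of $p(q,k)$ over all $q$ with at most $n$ bins.
- $P_r(m,k)$ is the maximum of $p(q,k)$ over all $q$ with at most $m$ pallets and at most $r$ bins per pallet, where $r\ge2$.

**Example 2.1 (Distribution).** The sequence $q=[a,b,c,c,b,a]$ has the 2-distribution $q_1=[a,c,c]$, $q_2=[b,b,a]$. Its bins can be removed in the order $[b,b,a,a,c,c]$, so $p(q,2)=1$. If no pallet is split between the two conveyors, two places are necessary.

**Remark 2.2.** Without splitting, $\lceil m/k\rceil$ places suffice: share the pallets evenly and empty the conveyors one by one. For $q=[1,\dots,m,1,\dots,m]$ that many are necessary, since a conveyor holding $j$ complete pallets requires $j$ places.

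## 3 Decreasing Subsequences and Timetables

### 3.1 Random Permutations

Let $\Lambda_N$ be the length of a longest decreasing subsequence of a uniformly random permutation of $[N]$. Besides the inequalities of Chernoff and Hoeffding, we use the following two results.

**Theorem 3.1 (Logan and Shepp [13], Vershik and Kerov [16]).** As $N\to\infty$, $\Lambda_N/\sqrt N$ converges to $2$ in probability.

Hence also $\Lambda_{\mathrm{Po}(\lambda)}/\sqrt\lambda\to2$ in probability as $\lambda\to\infty$, where the length $\mathrm{Po}(\lambda)$ is Poisson distributed with mean $\lambda$.

**Theorem 3.2 (Deuschel and Zeitouni [5, Theorem 1]).** For every $0<\eta<2$ there is a $c_0>0$ such that $\Pr(\Lambda_N<(2-\eta)\sqrt N)\le e^{-c_0N}$ for all large $N$.

### 3.2 Timetables

A *timetable* for $q$ assigns to every pallet $t$ a closed real interval $I_t$ with endpoints $\alpha_t\le\beta_t$. Its *load* is the largest number of these intervals with a common point. We write $I_t>I_u$ if $\alpha_t>\beta_u$.

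A *descending chain* is a subsequence of $q$ whose pallets $t_1,\dots,t_s$ satisfy $I_{t_1}>\dots>I_{t_s}$. The *depth* of the timetable is the largest length of a descending chain.

The following algorithm extends the greedy rule for parallel queues [7, 15] from points to intervals.

```
Algorithm DISTRIBUTE
τ_j := −∞ and q_j := () for all j
for i := 1 to n do
    t := plt(b_i)
    j := least index with τ_j ≤ β_t
    append b_i to q_j
    τ_j := max{τ_j, α_t}
    time(b_i) := τ_j
remove the bins by nondecreasing time, ties in order of arrival
```

For $I_b=\{1\}$, $I_a=\{2\}$, and $I_c=\{3\}$ it produces the solution of Example 2.1.

**Theorem 3.3.** It holds $p(q,k)\le p$ if and only if $q$ has a timetable of load at most $p$ and depth at most $k$.

**Proof.** Consider a processing of a $k$-distribution with at most $p$ places. Let $f_t<l_t$ be the steps in which pallet $t$ receives its first and its last bin, and let $I_t$ be the interval from $f_t$ to $l_t-1$. Pallet $t$ is open after step $s$ exactly if $s\in I_t$, so the load is at most $p$. If $I_t>I_u$, then all bins of $u$ are removed before all bins of $t$. Hence the bins of a descending chain are removed in the reverse of their order of arrival, and they lie on different conveyors. The depth is therefore at most $k$.

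Conversely, apply DISTRIBUTE to a timetable. If a bin of pallet $t$ goes to conveyor $j>1$, then $\beta_t<\tau_{j-1}=\alpha_u$ for the pallet $u$ of some earlier bin on conveyor $j-1$. By induction, every bin on conveyor $j$ ends a descending chain of length $j$. So at most $k$ conveyors are used.

Times are nondecreasing along every conveyor, so the removal order is a processing. The time of every bin lies in the interval of its pallet. Hence all pallets that are open after the removal of a bin $b$ have $\mathit{time}(b)$ in their intervals, and there are at most $p$ of them. ∎

## 4 Algorithms to Distribute the Bins

By Theorem 3.3 it suffices to construct timetables. In this section all intervals are single points, which we call the *times* of the pallets. Each construction runs in polynomial time.

### 4.1 A Single Stack-Up Place

We give the pallets independent random times. Since all bins of a pallet share one time, the result is not a random permutation of the bins. The next lemma compares it with one. Its proof replaces one shared random object at a time by independent copies, a device familiar from [2].

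**Lemma 4.1.** Let $q$ be a sequence of at most $N$ bins, where pallets with one bin are allowed, and let $\mu>0$. Independently, every pallet is selected with probability $1-e^{-\mu}$ and receives a uniform value in $[0,1)$. Let $D$ be the largest length of a subsequence of $q$ whose pallets are selected and have strictly decreasing values. Then for every integer $s\ge1$,
$$\Pr(D\ge s)\le\Pr\big(\Lambda_{\mathrm{Po}(\mu N)}\ge s\big).$$

**Proof.** We may assume that $q$ has exactly $N$ bins. Suppose every bin $b_i$ carries a finite set $X_i\subset[0,1)$. Let $E$ be the event that there are positions $i_1<\dots<i_s$ with pairwise different pallets and values $x_1>\dots>x_s$ with $x_a\in X_{i_a}$ for all $a$.

First take one independent Poisson process of intensity $\mu$ on $[0,1)$ for every pallet, and let all its bins carry this set. The set is nonempty with probability $1-e^{-\mu}$, and then a uniformly chosen element of it is uniform in $[0,1)$. Thus $\Pr(D\ge s)\le\Pr(E)$.

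Now choose a pallet $t$ and give its bins independent Poisson processes instead of a common one. We claim that $\Pr(E)$ does not decrease. Condition on the sets of all other bins. If $E$ holds without using $t$, nothing changes. Otherwise, for every bin $b_i$ of $t$, let $A_i$ be the set of all $x$ such that $x\in X_i$ would produce $E$. Each $A_i$ is a finite union of intervals. A witness for $E$ uses at most one bin of $t$, so $E$ holds exactly if some $X_i$ meets $A_i$. Its conditional probability changes from
$$1-\exp\Big(-\mu\Big|\bigcup_iA_i\Big|\Big)\qquad\text{to}\qquad1-\exp\Big(-\mu\sum_i|A_i|\Big),$$
where $|\cdot|$ is Lebesgue measure. This proves the claim.

After all pallets have been treated, the sets $X_i$ are independent. Give every element of $X_i$ an independent uniform first coordinate between $i-1$ and $i$. This yields a homogeneous Poisson process on a rectangle with $\mu N$ points on average. On $E$ it contains a decreasing sequence of $s$ points. ∎

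We apply the lemma to thin slices of time, using a discretization as in [5]. Fix an integer $L\ge2$, and let $q$ have at most $n$ bins. Choose the times independently and uniformly in $[0,L)$. Almost surely the load is one. Cut the positions $1,\dots,n$ into $L^2$ consecutive segments of at most $\sigma=\lceil n/L^2\rceil$ positions each, and let
$$\mu=-\ln(1-1/L)\le\frac1{L-1}.$$

Let $j\in[L]$ and let $J$ be a union of $a$ consecutive segments. Denote by $D(j,J)$ the largest length of a descending chain with positions in $J$ and times in $[j-1,j)$. Every pallet has its time in this slice with probability $1/L=1-e^{-\mu}$. There are at most $L^5$ pairs $(j,J)$. By Lemma 4.1 and Theorem 3.1, with probability tending to one as $n\to\infty$, uniformly in $q$, all of them satisfy
$$D(j,J)\le(2+1/L)\sqrt{\mu a\sigma}.$$

Every descending chain splits into $L$ consecutive pieces, one for each slice. Let $a_j$ be the number of segments from the first to the last bin of piece $j$, and let $a_j=0$ if the piece is empty. Successive pieces share at most one segment, so $\sum_ja_j\le L^2+L$. By the Cauchy–Schwarz inequality, the chain has length at most
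$$(2+1/L)\sqrt{\mu\sigma L(L^2+L)}\le(2+1/L)\sqrt{\frac{L+1}{L-1}\,(n+L^2)}.$$
Choosing first $L$ and then $n$ large, we obtain the following result.

**Theorem 4.2.** For every $\varepsilon>0$ and all sufficiently large $n$, it holds $P(n,k)=1$ for all $k\ge(2+\varepsilon)\sqrt n$.

**Remark 4.3.** For every $n\ge2$ it holds $P(n,k)=1$ if $k\ge e\sqrt n$. Indeed, as in [11], the expected number of descending chains of length $s=k+1$ is at most $\binom ns/s!\le(e^2n/s^2)^s<1$.

### 4.2 Pallets of Arbitrary Size

With fewer conveyors, we give the same time to pallets that avoid the same parts of the arrival sequence. Cut $q$ into $g$ consecutive segments, and let $\mathit{seg}(t)\subseteq[g]$ be the set of segments containing a bin of $t$.

**Lemma 4.4.** Let every pallet $t$ have a set $S_t$ with $\mathit{seg}(t)\subseteq S_t\subseteq[g]$. Suppose that at most $C$ different sets occur, and that every $z\in[g]$ lies in $S_t$ for at most $W$ pallets $t$. Then for every $p\ge1$ there is a timetable of load at most $p$ and depth at most $W/p+(g+1)C$.

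**Proof.** For every occurring set $S$, divide the $m_S$ pallets with $S_t=S$ into $B_S=\lceil m_S/p\rceil$ blocks of at most $p$ pallets. Give these blocks the marks $1/B_S,2/B_S,\dots,1$. Sort all blocks by their marks, breaking ties arbitrarily. The time of a pallet is the rank of its block, so the load is at most $p$.

The bins of a descending chain belong to different blocks, and their marks are nonincreasing. Let $\lambda_z$ be the difference between the largest and the smallest mark of the chain within segment $z$, or $0$ if the chain avoids $z$. Then $\sum_z\lambda_z\le1$. The number of bins of the chain in segment $z$ is at most
$$\sum_{S\ni z}(\lambda_zB_S+1)\le\lambda_z\Big(\frac Wp+C\Big)+C.$$
Summing over $z$ proves the lemma. ∎

We choose the sets $S_t$ from random lists, as in Shannon's random coding for lossy compression [14]. Let $k$ be sufficiently large and let $q$ have $n$ bins. We may assume $n>k$, since otherwise one place suffices. Put
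$$\ell=\lceil\ln k\rceil,\qquad K=k/\ell^{11},\qquad g=\ell^2,\qquad R=\ell^5.$$

**Algorithm RANDOM COVER**

1. Cut $q$ into $g$ segments of at most $\lceil n/g\rceil$ bins.
2. Divide the pallets into $R$ groups of at most $\lceil m/R\rceil\le n/R$ pallets.
3. For every group and every size $r$ with $2\le r\le3\ell$, draw a list of $\lceil K\ell\rceil$ subsets of $[g]$. Every segment enters every subset independently with probability $K^{-1/r}$.
4. For a pallet $t$ with $r_t\le3\ell$ bins, let $S_t$ be the first set containing $\mathit{seg}(t)$ in the list for its group and size. If there is no such set, or if $r_t>3\ell$, let $S_t=[g]$.

The number of different sets is $C\le3\ell R\lceil K\ell\rceil+1\le7K\ell^7$. Hence
$$(g+1)C\le14K\ell^9=14k/\ell^2.\tag{1}$$

Fix a segment $z$ and a pallet $t$ with $z\notin\mathit{seg}(t)$ and $r_t\le3\ell$. Every set in the list for $t$ contains $\mathit{seg}(t)$ with probability at least $1/K$. So the search in step 4 fails with probability at most $e^{-\ell}\le1/k$. The index found by the search is independent of which sets contain $z$. Using $e^{-y}\le1/(ey)$ for $y=(\ln K)/r_t$, we get
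$$\Pr(z\in S_t)\le K^{-1/r_t}+\frac1k\le\frac{r_t}{e\ln K}+\frac1k.\tag{2}$$
For $r_t>3\ell$ the last expression exceeds one, so it bounds $\Pr(z\in S_t)$ for these pallets as well.

Let $W_z$ be the number of pallets with $z\in S_t$. At most $\lceil n/g\rceil$ pallets have $z\in\mathit{seg}(t)$, and $\sum_tr_t=n$. Therefore
$$\mathbb E\,W_z\le\frac n{e\ln K}+\frac nk+\Big\lceil\frac n{\ell^2}\Big\rceil\le\frac n{e\ln K}+\frac{2n}{\ell^2}.$$
The $R$ groups contribute independently to $W_z$, each at most $n/R$. By Hoeffding's inequality, $W_z$ exceeds its mean by more than $n/\ell^2$ with probability at most $\exp(-2R/\ell^4)=e^{-2\ell}$. So with probability at least $1-\ell^2e^{-2\ell}$, Lemma 4.4 applies with
$$W=\frac n{e\ln K}+\frac{3n}{\ell^2}.$$
By (1), the choice $p=\lceil W/(k-14k/\ell^2)\rceil$ gives depth at most $k$. Since $\ln K=\ln k-11\ln\ell$, we have shown the following bound.

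**Theorem 4.5.** As $k\to\infty$, uniformly in $n$,
$$P(n,k)\le\left\lceil\Big(1+\mathcal O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\frac n{e\,k\ln k}\right\rceil.$$

The second inequality in (2) is tight for pallets of about $\ln k$ bins. Such pallets will give the matching lower bound.

### 4.3 Pallets of Bounded Size

Suppose every pallet has at most $r$ bins. For $i\in[r]$ let $x_i(t)$ be the position in $q$ of the $i$-th bin of $t$, or of its last bin if it has fewer than $i$ bins. We store the points $(x_1(t),\dots,x_r(t))$ in a multidimensional search tree [1].

Assume $k\ge2r$, and let $H\ge0$ be the largest integer with $2^{H(r-1)/r}\le k/(2r)$. Starting from the set of all pallets, perform $H$ rounds that use the coordinates $1,\dots,r$ cyclically. In a round with coordinate $i$, every current set is split as evenly as possible into a left child with the smaller values $x_i$ and a right child with the larger ones. Number the leaves from left to right, and let the time of a pallet be the number of its leaf. The load is at most $\lceil m/2^H\rceil$.

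Consider those bins of a descending chain that are the $i$-th bins of their pallets. Every leaf contributes at most one of them. At a node that is split by coordinate $i$, only one child can contribute, because the left child has both the earlier positions and the earlier times. At least $\lfloor H/r\rfloor$ rounds use coordinate $i$, so the number of these bins is at most
$$2^{H-\lfloor H/r\rfloor}\le2\cdot2^{H(r-1)/r}\le k/r.$$
Summing over $i$ shows that the depth is at most $k$.

Since $(2r)^{r/(r-1)}\le8r$, the maximality of $H$ gives $2^H>k^{r/(r-1)}/(16r)$. This proves the next theorem for $k\ge2r$. For $k<2r$ its right-hand side is at least $m$.

**Theorem 4.6.** For all $r\ge2$, $m\ge1$, and $k\ge1$, it holds $P_r(m,k)\le\lceil16\,r\,m/k^{r/(r-1)}\rceil$.

## 5 Lower Bounds

### 5.1 Phases and Calendars

Consider a processing of $m$ pallets with at most $p$ places, and let $1\le h\le p\le m$. We cut it into $T=\lceil m/h\rceil\le2m/h$ *phases*. Phase $a$ begins with the step that opens the $((a-1)h+1)$-th pallet.

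A pallet is *active* from the phase of its first bin through the phase of its last bin. The list of these intervals of phases is the *calendar* of the processing. An active pallet was either open when the phase began or is opened during the phase. So at most $p+h$ pallets are active in every phase.

For the pallet set $[m]$, a calendar is given by $m$ first phases and $m$ positive lengths whose sum is at most $T(p+h)\le4mp/h$. Hence the number of calendars is at most
$$T^m\binom{T(p+h)}m\le\Big(\frac{8e\,mp}{h^2}\Big)^m.\tag{3}$$

Let $\mathcal W(m,r)$ be the set of sequences of pallet symbols in which every element of $[m]$ occurs exactly $r$ times. From $N!\ge(N/e)^N$ and $r!\le e\sqrt r\,(r/e)^r$ we get
$$|\mathcal W(m,r)|=\frac{(rm)!}{r!^{\,m}}\ge\frac{m^{rm}}{(e\sqrt r)^m}.\tag{4}$$

### 5.2 Few Conveyors

The following encoding extends the usual way of counting permutations without a long monotone subsequence, see [3].

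**Lemma 5.1.** Let $1\le h\le p\le m$, $T=\lceil m/h\rceil$, and $N=rm$. If $P_r(m,k)\le p$, then
$$\frac m{k(p+h)}\le\Big(\frac{8e^2\sqrt r\,mp}{h^2}\Big)^{1/r}\binom{N+kT}{kT}^{1/N}.\tag{5}$$

**Proof.** For every $q\in\mathcal W(m,r)$ fix a $k$-distribution and a processing with at most $p$ places. Record the following data.

1. The calendar.
2. The conveyor of every position of $q$. There are $k^N$ possibilities.
3. The number of bins removed from every conveyor in every phase. There are at most $\binom{N+kT}{kT}$ possibilities.

Since the conveyors are queues, items 2 and 3 determine the phase in which the bin at each position is removed. Its pallet is active in that phase, so at most $(p+h)^N$ sequences share the same data. By (3) and (4),
$$\frac{m^N}{(e\sqrt r)^m}\le\Big(\frac{8e\,mp}{h^2}\Big)^m\,k^N\binom{N+kT}{kT}(p+h)^N.$$
Taking $N$-th roots gives (5). ∎

**Theorem 5.2.** For every $0<\varepsilon<1$ there are $k_0$ and $c>0$ such that
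$$P(n,k)\ge(1-\varepsilon)\frac n{e\,k\ln k}\qquad\text{for }k_0\le k\le c\sqrt n.$$

**Proof.** Otherwise the bound fails along a sequence of pairs $(n,k)$ with $k\to\infty$ and $k/\sqrt n\to0$. Put
$$r=\lceil\ln k\rceil,\qquad m=\lfloor n/r\rfloor,\qquad p=\Big\lfloor\frac{(1-\varepsilon)n}{ek\ln k}\Big\rfloor,\qquad h=\lceil\varepsilon p\rceil.$$
Then $P_r(m,k)\le P(n,k)\le p$. Moreover $p\to\infty$ and $m/p\sim ek/(1-\varepsilon)$, so Lemma 5.1 eventually applies. The left-hand side of (5) tends to $e/(1-\varepsilon^2)$.

On the right-hand side, $mp/h^2=\Theta(k)$, so the first factor tends to $e$. Further $kT=\mathcal O(k^2)=o(N)$, so the second factor tends to $1$. This contradicts (5). ∎

**Theorem 5.3.** If $r\ge2$ and $6400\,k^{(2r-1)/(r-1)}<m$, then $P_r(m,k)\ge m/(6400\,k^{r/(r-1)})$.

**Proof.** Apply Lemma 5.1 with $h=p=\max\{P_r(m,k),k\}$, and put $x=m/p$. Since $kT\le2km/p\le N$, the binomial coefficient is at most $4^N$. Also $(8e^2\sqrt r)^{1/r}\le10$. So (5) yields $x^{1-1/r}\le80k$, and hence $x\le6400\,k^{r/(r-1)}$.

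Thus $p$ is at least the claimed bound. By assumption this bound exceeds $k$, so $p=P_r(m,k)$. ∎

### 5.3 Up to the Threshold

For $k$ near $2\sqrt n$, Lemma 5.1 is too weak. We use instead that a random permutation keeps a long decreasing subsequence even after a small constant fraction of its entries has been deleted.

**Theorem 5.4.** For every $0<\varepsilon<1$ there is a $c>0$ such that $P(n,k)\ge c\sqrt n/\ln n$ for all sufficiently large $n$ and all $k\le(2-\varepsilon)\sqrt n$.

**Proof.** Let $c_0$ be the constant of Theorem 3.2 for $\eta=\varepsilon/4$. Choose $0<\delta\le1/8$ with
$$(2-\varepsilon/4)\sqrt{1-4\delta}\ge2-\varepsilon/2\qquad\text{and}\qquad4\delta\ln\frac e{4\delta}\le\frac{c_0}4.$$
Call a permutation of $[n]$ *robust* if, after the deletion of any $\lfloor4\delta n\rfloor$ positions, it still has a decreasing subsequence of length at least $(2-\varepsilon/2)\sqrt n$. By a union bound over the deleted sets, a random permutation fails to be robust with probability at most
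$$\Big(\frac e{4\delta}\Big)^{4\delta n}e^{-c_0n/2}\le e^{-c_0n/4}.\tag{6}$$

*The sequence.* Let $c_1=\min\{c_0/4,\,2\delta/3\}$ and
$$D=\Big\lceil\frac{4\sqrt n}\varepsilon\Big\rceil,\quad T=\Big\lceil\frac D\delta\Big\rceil,\quad h=\Big\lfloor\frac{c_1n}{2T\ln n}\Big\rfloor,\quad m=Th,\quad p=\lfloor\delta h\rfloor.$$
Then $p=\Theta(\sqrt n/\ln n)$. Let $q$ consist of $n$ bins with independent uniform symbols from $[m]$. The probability that some symbol occurs less than twice is at most $m(n+1)e^{-(n-1)/m}$. It tends to zero because $n/m\ge24\ln n$.

*Groupings.* A *grouping* is a pair $(\varphi,Z)$, where $\varphi:[m]\to[T]$ takes every value exactly $h$ times and $Z\subseteq[m]$ has at most $\delta m$ elements. There are at most $(2T)^m\le n^m\le e^{c_1n/2}$ groupings.

A grouping *fits* $q$ if every subsequence of $q$ with pallets outside $Z$ and strictly decreasing values of $\varphi$ has length at most $(2-\varepsilon)\sqrt n$.

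Suppose that every symbol occurs at least twice and that $p(q,k)\le p$. Cut a corresponding processing into $T$ phases with $h$ openings each. Let $\varphi(t)$ be the phase in which $t$ is opened, and let $Z$ consist of the pallets that are open between two successive phases. Then $|Z|\le Tp\le\delta m$.

All bins of a pallet $t\notin Z$ are removed in phase $\varphi(t)$. So the bins of a subsequence as above are removed in reverse order, and they lie on different conveyors. Hence $(\varphi,Z)$ fits $q$. It remains to show that with high probability no grouping fits.

*A fixed grouping.* The numbers $y_i=\varphi(\mathit{plt}(b_i))$ are independent and uniform in $[T]$. Call position $i$ *bad* if $\mathit{plt}(b_i)\in Z$, or if $y_i=y_j$ for some position $j$ with $i-D\le j<i$. Given the earlier symbols, position $i$ is bad with probability at most $\delta+D/T\le2\delta$. So the number of bad positions is stochastically at most a binomial variable with mean $2\delta n$. By Chernoff's inequality it exceeds $4\delta n$ with probability at most $e^{-2\delta n/3}$.

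Let $\xi_1,\dots,\xi_n$ be further independent uniform numbers in $[0,1)$. The relative order of the numbers $y_i+\xi_i$ is a uniformly random permutation. By (6), with probability at least $1-2e^{-c_1n}$ it is robust and at most $4\delta n$ positions are bad.

In that case there are at least $(2-\varepsilon/2)\sqrt n$ positions, none of them bad, along which $y_i$ is nonincreasing. Two successive ones with equal values are more than $D$ apart. So there are at most $n/D\le\varepsilon\sqrt n/4$ such pairs. Deleting the later position of each pair leaves a strictly decreasing subsequence of length at least $(2-3\varepsilon/4)\sqrt n$, and the grouping does not fit.

Consequently, some grouping fits with probability at most $2e^{-c_1n/2}$. For large $n$ there is thus an arrival sequence with $p(q,k)>p$. ∎

We can now state the main result.

**Corollary 5.5.** Let $0<\varepsilon<1$ be fixed and let $n\to\infty$.

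1. If $k\to\infty$ and $k=o(\sqrt n)$, then $P(n,k)=(1+o(1))\,n/(ek\ln k)$.
2. Uniformly for $2\le k\le(2-\varepsilon)\sqrt n$, it holds $P(n,k)=\Theta(n/(k\ln k))$.
3. For $k\ge(2+\varepsilon)\sqrt n$ and sufficiently large $n$, it holds $P(n,k)=1$.

**Proof.** Statement 1 follows from Theorems 4.5 and 5.2, and statement 3 is Theorem 4.2. The upper bound in statement 2 follows from Theorem 4.5 and, for bounded $k$, from Remark 2.2.

For the lower bound take $k_0$ and $c$ from Theorem 5.2. That theorem covers $k_0\le k\le c\sqrt n$, monotonicity in $k$ covers $k<k_0$, and Theorem 5.4 covers $k>c\sqrt n$. ∎

The case of one place can also be stated in terms of words.

**Corollary 5.6.** A shortest word that has a strictly decreasing subsequence of length $s$ under every linear order of its alphabet has length $(1/4+o(1))s^2$.

**Proof.** A linear order of the alphabet is a timetable of load one. The proof of Theorem 4.2, which does not need two bins per pallet, gives every word of length at most $n$ an order of depth at most $(2+o(1))\sqrt n$. By Theorems 3.3 and 5.4, some word of length at most $n$ has depth at least $(2-o(1))\sqrt n$ under every order. ∎

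If the alphabet has only $s$ letters, such a word must contain all their permutations, which requires length $(1-o(1))s^2$ by Kleitman and Kwiatkowski [12].

### 5.4 Mirrored Sequences

The sequences of Theorem 5.4 have about $n/m=\Theta(\ln n)$ bins per pallet, whereas real pallets have bounded size. To treat this case near the threshold, we consider sequences $q=w\circ\overline w$, where $\overline w$ repeats the symbols of $w$ in reverse order. The following observation is in the spirit of Erdős and Szekeres [6].

**Lemma 5.7.** Consider a processing of a $k$-distribution of $w\circ\overline w$. For every conveyor $j$ there are at most $k$ steps such that every pallet with a bin of $w$ on conveyor $j$ is open after one of them.

**Proof.** Use the intervals $I_t$ from the first part of the proof of Theorem 3.3. Suppose $s$ of the pallets in question have pairwise disjoint intervals. For each of them choose a bin of $w$ on conveyor $j$. These bins arrive in increasing order of their intervals. So their mirror images in $\overline w$ form a descending chain, and $s\le k$.

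Now repeatedly choose the smallest right endpoint and discard all intervals containing it. The intervals whose endpoints are chosen are pairwise disjoint, so at most $k$ steps are chosen. ∎

For $w=[1,\dots,m]$, every pallet is open after one of at most $k^2$ steps. Together with Theorem 4.6 this settles the case of two bins per pallet, where the decrease is gradual.

**Theorem 5.8.** For all $m,k\ge1$ it holds $\lceil m/k^2\rceil\le P_2(m,k)\le\lceil32m/k^2\rceil$.

**Theorem 5.9.** There is a constant $c>0$ such that for every even $r\ge6$ and all $1\le k\le\sqrt{m/2}$,
$$P_r(m,k)\ge\frac{c\,m}{k^{(r-1)/(r-3)}}\ge c\,m^{\frac12-\frac1{r-3}}.$$

**Proof.** Let $d=r/2$, $p=P_r(m,k)$, and $x=m/p$. We may assume $x>k$, since otherwise $p\ge m/k$. For every $w\in\mathcal W(m,d)$ fix a $k$-distribution of $w\circ\overline w$ and a processing with at most $p$ places. Use the phases of Section 5.1 with $h=p$, so that $k\le T\le2x$.

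By Lemma 5.7, for every conveyor $j$ there is a set $Y_j$ of phases such that every pallet with a bin of $w$ on conveyor $j$ is active in one of them. By adding phases we may assume $|Y_j|=k$.

If such a bin is removed in phase $a$, we call $i=|Y_j\cap[a]|\in\{0,\dots,k\}$ its *index*. Indices are nondecreasing along the conveyor. The active phases of the bin's pallet form an interval that contains $a$ and meets $Y_j$. So this interval contains the $i$-th or the $(i+1)$-th smallest element of $Y_j$.

Record the following data.

1. The calendar. By (3) there are at most $(8ex)^m$ possibilities.
2. The sets $Y_j$. There are $\binom Tk^k\le(2ex/k)^{k^2}\le(2ex/k)^{m/2}$ possibilities.
3. The conveyor of every position of $w$. There are $k^{dm}$ possibilities.
4. The number of bins of $w$ for every conveyor and index. There are at most $2^{dm+k(k+1)}\le2^{(d+1)m}$ possibilities.

These data determine the index of every bin of $w$. At most $2p$ pallets are active in a phase, so at most $4p$ candidates remain for the pallet of each bin. By (4),
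$$\frac{m^{dm}}{(e\sqrt d)^m}\le(8ex)^m\Big(\frac{2ex}k\Big)^{m/2}2^{(d+1)m}(4kp)^{dm}.$$
Taking $m$-th roots gives
$$x^{d-3/2}\le16e^2\sqrt{2ed}\;8^d\,k^{d-1/2}.$$
Since $d\ge3$, it follows that $x=\mathcal O(k^{(r-1)/(r-3)})$ with an absolute constant. This is the first inequality, and the second follows from $k\le\sqrt m$. ∎

So with six bins per pallet, $\lfloor\sqrt{m/2}\rfloor$ conveyors can require $\Omega(m^{1/6})$ places, while $\lceil e\sqrt{6m}\rceil$ conveyors require only one by Remark 4.3.

## 6 Conclusions and Outlook

We have studied how many stack-up places are needed in the worst case when a known arrival sequence is distributed optimally onto $k$ conveyors of unlimited length. Table 1 collects the results.

| bins per pallet | conveyors | stack-up places |
|---|---|---|
| arbitrary | $k\to\infty$, $k=o(\sqrt n)$ | $(1+o(1))\,n/(ek\ln k)$ |
| arbitrary | $2\le k\le(2-\varepsilon)\sqrt n$ | $\Theta(n/(k\ln k))$ |
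| arbitrary | $k\ge(2+\varepsilon)\sqrt n$ | $1$ |
| $2$ | all $k$ | $\Theta(\lceil m/k^2\rceil)$ |
| at most $r$ | $6400\,k^{(2r-1)/(r-1)}<m$ | $\Theta(m/k^{r/(r-1)})$ |
| at most $r$, with $r\ge6$ even | $k\le\sqrt{m/2}$ | $\Omega(m/k^{(r-1)/(r-3)})$ |

*Table 1: Worst-case number of places, for fixed $\varepsilon$ and $r$ and large $n$.*

Two ranges are not completely understood. For $k=\kappa\sqrt n$ with fixed $0<\kappa<2$ we know the order $\sqrt n/\ln n$, but not the leading constant. For fixed $r\ge3$ and $k$ between $m^{(r-1)/(2r-1)}$ and $\sqrt m$, our upper and lower bounds do not match.

It would also be interesting to know how the threshold moves when the conveyors have limited length, or when a cyclic storage conveyor may reorder the bins before they are distributed.
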